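# Redundancy Thresholds for Bad Data Rejection by Conic Relaxations with Line Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper studies how much measurement redundancy the penalized semidefinite programming (SDP) relaxation of power system state estimation needs to reject $b$ arbitrary bad data. The measurements are exact voltage magnitudes and possibly corrupted active line flows. Line angles lie within $\delta<90^\circ$ of the center of their admissible range. The linear regularizer and the convex penalty are arbitrary, but are fixed before the flows are read. The state is identifiable when the measurement graph is $(2b+1)$-edge-connected. We show that, for every $\delta>0$, the relaxation needs connectivity $4b+1$ in the worst case, and that $4b+1$ suffices on every network if $\sin\delta<1/(4b)$. For $\delta\ge54^\circ$, the worst-case requirement is within one of $\big(2+2/\sin(45^\circ-\delta/2)\big)b$. The remaining cases are determined up to a constant factor. The upper bounds come from a weighted least absolute value penalty designed through effective resistances. This design also has an error bound in which the $b$ largest weighted errors do not appear.

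*Index Terms*—Power system state estimation, bad data, semidefinite programming, edge connectivity, lower bounds.

## I. INTRODUCTION

A state estimator has to remain reliable when some meters fail. Extra meters provide this protection only if the estimator can exploit them.

### A. Conic Relaxations for State Estimation

Zhang, Madani and Lavaei [1] proved that an SDP with a designed linear objective recovers the voltages from their magnitudes and the active flows on a spanning tree. Their angle condition does not depend on the size of the network. For noisy data they added a weighted least absolute value (WLAV) penalty and bounded the estimation error by the total weighted noise. A single large outlier makes this bound vacuous, although their experiments show good performance with bad data. We ask how much redundancy must replace the spanning tree before $b$ outliers can be removed from the bound.

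### B. Bad Data Rejection

Zhu and Giannakis [2] proposed an SDP estimator for data with outliers. Madani et al. [3] showed that a penalized SDP is unaffected by a limited number of gross errors, under conditions involving an initial guess. Molybog et al. [4] gave deterministic bounds for quadratic regression and evaluated them for Gaussian systems. Jin et al. [5] certified a two-step estimator through incoherence conditions and vulnerability indices. These guarantees are sufficient conditions, and they do not identify the redundancy required by the best design.

The recent spectral guarantees of Guzel et al. [6] concern small errors in complex power measurements. Robust synchronization [7] addresses outliers when complete relative phases are observed.

### C. Contributions

In the setting stated in the abstract, we prove the following.

- There is a lower bound on the worst-case connectivity that holds for every linear regularizer and every convex penalty, including dense regularizers and nonseparable penalties.
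- One WLAV design meets this bound exactly for $\sin\delta<1/(4b)$, and up to an additive two for $\delta\ge54^\circ$. It applies to every topology and to lossy lines, and needs no initial guess.
- The weights matter: equal weights can fail against one bad datum at arbitrarily high connectivity.
- On sufficiently long rings, connectivity $4b$ fails even for nearly flat voltage profiles, where a linear program succeeds with $2b+1$.

To our knowledge, these are the first matching upper and lower redundancy bounds for this relaxation.

### D. Notations

The imaginary unit is $\mathrm i$. The vector $\mathbf 1_S$ is the indicator of a set $S$, and $g(S)=\sum_{j\in S}g_j$. A *correlation matrix* is a Hermitian positive semidefinite matrix with unit diagonal.

## II. PRELIMINARIES

### A. System Modeling

Consider a network with $n\ge2$ buses whose voltage magnitudes are known and nonzero. Meter $j$ observes the active power entering a line of admittance $y_j$ at bus $s_j$, toward bus $t_j$. This power equals

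$$|v_{s_j}|^2\operatorname{Re}y_j+|v_{s_j}v_{t_j}y_j|\sin\psi_j,\qquad \psi_j:=\angle v_{s_j}-\angle v_{t_j}-\angle y_j-90^\circ,$$

with $\psi_j$ reduced to $(-180^\circ,180^\circ]$. The voltage angle range used in [1] is $|\psi_j|<90^\circ$. On a lossless line, $\psi_j$ is the voltage angle difference.

After rescaling by known quantities, we may assume that all magnitudes are one and that the readings are $z_j=\sin\psi_j+\eta_j$, with errors $\eta_j$. For $0<\delta<90^\circ$, let $\mathcal W_\delta$ be the set of states with $|\psi_j|\le\delta$ for all $j$. The *measurement graph* is the multigraph on the buses with one edge per meter.

### B. Penalized Convex Relaxation

With $\omega_j=e^{-\mathrm i(\angle y_j+90^\circ)}$, the penalized SDP of [1] with exact magnitudes becomes

$$\begin{aligned}\underset{\mathbf X,\,\boldsymbol\nu}{\text{minimize}}\quad&\operatorname{Tr}(\mathbf M_0\mathbf X)+f(\boldsymbol\nu)\\ \text{subject to}\quad&\operatorname{Im}(\omega_jX_{s_jt_j})+\nu_j=z_j\quad\forall j,\\&\operatorname{diag}(\mathbf X)=\mathbf 1,\quad\mathbf X\succeq0.\end{aligned}\tag{1}$$

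**Definition 1.** A *design* consists of a Hermitian matrix $\mathbf M_0$ and a finite convex function $f$. It may depend on the network, the magnitudes, $b$ and $\delta$, but not on $\mathbf z$. It *corrects $b$ errors* on a set of states if $\mathbf v\mathbf v^*$ is the unique optimal $\mathbf X$ for every $\mathbf v$ in the set and every $\boldsymbol\eta$ with at most $b$ nonzero entries.

**Definition 2.** The threshold $k^\star(b,\delta)$ is the least $k$ such that every network with a $k$-edge-connected measurement graph has a design that corrects $b$ errors on $\mathcal W_\delta$.

*Remark 1.* The standard benchmark is $2b+1$. At this connectivity, two states in $\mathcal W_\delta$ whose flows differ at no more than $2b$ meters have equal $\psi_j$ on a connected spanning subgraph. They therefore agree up to a global phase.

## III. EXACT RECOVERY UNDER BAD DATA

### A. The Redundancy Threshold

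Put $\gamma=45^\circ-\delta/2$ and define

$$\kappa_+=\begin{cases}4(1+\sin\delta),&\delta\le30^\circ,\\2+2/\sin\gamma,&\delta>30^\circ,\end{cases}\qquad \kappa_-=\begin{cases}4(1+\sin^2\delta),&\delta<54^\circ,\\2+2/\sin\gamma,&\delta\ge54^\circ.\end{cases}$$

**Theorem 1.** *For every integer $b\ge1$ and every $0<\delta<90^\circ$,*

$$2\lceil\kappa_-b/2\rceil-1\;\le\;k^\star(b,\delta)\;\le\;\lfloor\kappa_+b\rfloor+1.$$

*In particular:*

1. *$k^\star(b,\delta)\ge4b+1$, with equality if $\sin\delta<1/(4b)$.*
2. *$|k^\star(b,\delta)-(2+2/\sin\gamma)b|\le1$ if $\delta\ge54^\circ$.*

*Proof.* If $k>\kappa_+b$, apply Lemma 1 below with $2/k<\vartheta<2/(\kappa_+b)$, and then Theorem 2. For the lower bound, apply Theorem 3 with $h=\lceil\kappa_-b/2\rceil-1$. This integer is at least $2b$ because $\kappa_->4$. ∎

For example, $k^\star(1,\delta)=5$ for all $0<\delta\le14^\circ$, and $k^\star(4,60^\circ)=39$. The corresponding identifiability benchmarks are 3 and 9.

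### B. Design of the Objective Function

Given weights $w_j>0$, let $\mathbf L$ be the weighted Laplacian of the measurement graph. Let $R_j$ be the effective resistance between $s_j$ and $t_j$. Consider the design

$$\operatorname{Tr}(\mathbf M_0\mathbf X)=-\sin\gamma\sum_jw_j\operatorname{Re}(\omega_jX_{s_jt_j}),\qquad f(\boldsymbol\nu)=\cos\gamma\sum_jw_j|\nu_j|.\tag{2}$$

The weights come from the maximum entropy spanning tree construction of Asadpour et al. [8]. We include a proof of the version needed here.

**Lemma 1.** *If the measurement graph is $k$-edge-connected and $\vartheta>2/k$, there are positive weights with $w_jR_j\le\vartheta$ for all $j$.*

*Proof.* See Appendix A. ∎

**Theorem 2.** *Suppose that the measurement graph is connected and $\alpha:=b\max_jw_jR_j<2/\kappa_+$. Then (2) corrects $b$ errors on $\mathcal W_\delta$. More generally, for every $\mathbf v\in\mathcal W_\delta$ and every $\boldsymbol\eta$, each optimal solution satisfies*

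$$\frac{\|\mathbf X^{\rm opt}-\mathbf v\mathbf v^*\|_F}{n}\le\left(\frac{8\min_{|S|\le b}\sum_{j\notin S}w_j|\eta_j|}{(1-\alpha\kappa_+/2)\,n\lambda\tan\gamma}\right)^{1/2},\tag{3}$$

*where $\lambda$ is the second smallest eigenvalue of $\mathbf L$.*

*Proof.* See Appendix B. ∎

Inequality (3) has the form of the bound in [1], with the $b$ largest weighted errors deleted.

## IV. LIMITS OF THE PENALIZED RELAXATION

### A. Networks on Which Every Design Fails

Define a lossless network $\mathcal G(h,N)$ with $N\ge4$ *areas* arranged in a ring. Each area has a hub and $2h$ legs. A leg is a path of $\lceil180^\circ/\delta\rceil$ lines starting at the hub, with $2h$ meters on each line.

For $A=1,\dots,N$, *link* $A$ consists of $h$ tie lines from leg tips of area $A$ to leg tips of area $A+1$ (modulo $N$). Each tip is used once, and each tie line has one meter. A cut either splits an area or crosses two links, so the measurement graph is $2h$-edge-connected.

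**Theorem 3.** *If $4b\le2h<\kappa_-b$, then for all sufficiently large $N$ no design on $\mathcal G(h,N)$ corrects $b$ errors on $\mathcal W_\delta$.*

*Proof.* See Appendix C. ∎

The proof shows that the relaxation can violate the angle sum around a long loop almost for free. Each link must therefore reject bad data by itself, although it holds only half of a cut. Within a link, a large regularizer biases the angle, while a small one lets a higher-rank matrix absorb the errors. The balance between these two failures gives $\kappa_-$.

*Remark 2.* All competing matrices in the proof are convex combinations of matrices $\mathbf u\mathbf u^*$ with unit-modulus entries. Theorem 3 therefore holds for any convex relaxation that contains these matrices, including their exact convex hull. It also holds if the magnitude constraints are moved into the penalty, since the competitors satisfy them.

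### B. Effect of the Weights

**Proposition 1.** *For every $k$ and every $0<\delta<90^\circ$, there is a lossless network with a $k$-edge-connected measurement graph on which no design with $f=\rho\|\cdot\|_1$, $\rho>0$, corrects one error on $\mathcal W_\delta$.*

*Proof.* See Appendix D. ∎

### C. Nearly Flat Voltage Profiles

The states used for Theorem 3 may wind around loops, which the angle range of [1] permits. Winding is not needed for the bound $4b+1$ if the network is allowed to be exponentially large in $1/\delta$.

**Theorem 4.** *Let $0<\delta\le45^\circ$. Consider a lossless ring with $2b$ meters per line and an even number $n>\pi e^{8/\sin\delta}$ of buses. No design corrects $b$ errors on all states whose bus angles equal $\delta$ on an arc, possibly empty, and zero elsewhere. This holds even if $f$ is an arbitrary real-valued function.*

*Proof.* See Appendix E. ∎

*Remark 3.* These states are recovered by the linear program $\min_{\boldsymbol\theta}\sum_j|\arcsin z_j-\theta_{s_j}+\theta_{t_j}|$, with the readings clipped to $[-1,1]$. Connectivity $2b+1$ suffices for it. Indeed, good meters then outnumber bad ones in every cut, so integration over level sets shows that every nonconstant perturbation of the true angles increases the cost.

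## V. CONCLUSIONS

With exact magnitudes, active line flows and a design fixed in advance, the penalized SDP needs about twice the connectivity that identifiability requires, in the worst case and even for small angles. The threshold is now known exactly for $\sin\delta<1/(4b)$, and to within one of an explicit value for $\delta\ge54^\circ$. For fixed $\delta<54^\circ$ and large $b$, the best constant between $\kappa_-$ and $\kappa_+$ remains open. The lower bounds do not cover data-dependent reweighting or post-processing of the SDP solution.

## APPENDIX

### A. Proof of Lemma 1

Assign costs $x_j\ge0$ to the edges. Suppose the edges of cost at most $u$ form $N_u$ components. A minimum spanning tree has $N_u-1$ edges of cost above $u$. If $N_u\ge2$, the graph has at least $kN_u/2$ such edges. Integration over $u\ge0$ gives $\min_Tx(T)\le(2/k)\sum_jx_j$, where $T$ ranges over spanning trees. Hence

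$$\Gamma(\mathbf x):=\log\sum_Te^{-x(T)}+\vartheta\sum_jx_j\ \ge\ (\vartheta-2/k)\sum_jx_j,$$

and $\Gamma$ attains its minimum over $\mathbf x\ge0$.

At a minimizer, set $w_j=e^{-x_j}$ and draw $T$ with probability proportional to $\prod_{j\in T}w_j$. Then $0\le\partial_j\Gamma=\vartheta-\mathbb P(j\in T)$. Kirchhoff's formula $\mathbb P(j\in T)=w_jR_j$ [9, Ch. 4] completes the proof. ∎

### B. Proof of Theorem 2

Write $Z_j=Z_{s_jt_j}$. The main tool bounds the effect of one bad meter when its multiplier is rerouted as an electrical flow. Its case $q=0$ is the known resistance criterion for a negative edge weight [10]. The proof uses the supersolution method for Hardy inequalities (see [11]).

**Lemma 2.** *Consider a connected weighted graph with Laplacian $\mathbf L'$, and two vertices $s\ne t$ at effective resistance $R$. Let $\mathbf L'\boldsymbol\varphi=(\mathbf 1_{\{s\}}-\mathbf 1_{\{t\}})/R$ with $\varphi_t=0$, and put $d_j=\varphi_{s_j}-\varphi_{t_j}$. If $Q>0$, $|q|\le Q$ and $p\ge-\sqrt{Q^2-q^2}$, then every correlation matrix $\mathbf Z$ satisfies*

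$$p(1-\operatorname{Re}Z_{st})+q\operatorname{Im}Z_{st}+R\sum_jw_j\Big[\sqrt{Q^2-q^2d_j^2}\,(1-\operatorname{Re}Z_j)-qd_j\operatorname{Im}Z_j\Big]\ge0.\tag{4}$$

*Proof.* We have $\varphi_s=1$ and, by the maximum principle, $0\le\boldsymbol\varphi\le1$. Thus $|d_j|\le1$. It suffices to treat $Q=1$ and $p=-(1-\varepsilon)$, where $\varepsilon=1-\sqrt{1-q^2}$.

Write $Z_{aa'}=\langle\mathbf u_a,\mathbf u_{a'}\rangle$, and replace each $1-\operatorname{Re}Z_{aa'}$ by $\frac12\|\mathbf u_a-\mathbf u_{a'}\|^2$. The numbers $Rw_jd_j$ form a unit flow from $s$ to $t$, so the coefficients of the imaginary parts in (4) form a circulation. The expression is therefore unchanged by a common translation of the vectors. Translate so that $\mathbf u_t=0$, and put $r_a=\|\mathbf u_a\|$.

By Cauchy–Schwarz, the $j$th bracket is at least

$$\tfrac12\sqrt{1-q^2d_j^2}\,(r_{s_j}^2+r_{t_j}^2)-r_{s_j}r_{t_j}.$$

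Concavity in $d_j^2$ gives $\sqrt{1-q^2d_j^2}\ge1-\varepsilon d_j^2$. Twice the left side of (4) is thus at least

$$(1-\varepsilon)(RE-r_s^2)+\varepsilon R(E-F),$$

where $E=\mathbf r^\top\mathbf L'\mathbf r$ and $F=\sum_jw_jd_j^2(r_{s_j}^2+r_{t_j}^2)$. The first term is nonnegative because $r_s^2=(r_s-r_t)^2\le RE$.

For the second term, fix $\sigma>0$ and set $\chi_a=\sigma+2\varphi_a-\varphi_a^2\in(0,1+\sigma]$. For $a\ne t$,

$$(\mathbf L'\boldsymbol\chi)_a=2(1-\varphi_a)(\mathbf L'\boldsymbol\varphi)_a+\sum_{j\ni a}w_jd_j^2=\sum_{j\ni a}w_jd_j^2.$$

The arithmetic–geometric mean inequality gives

$$(r_a-r_{a'})^2\ge(\chi_a-\chi_{a'})\big(r_a^2/\chi_a-r_{a'}^2/\chi_{a'}\big).$$

Summing over the weighted edges and using $r_t=0$ yields $E\ge\sum_ar_a^2(\mathbf L'\boldsymbol\chi)_a/\chi_a\ge F/(1+\sigma)$. Letting $\sigma\to0$ shows $E\ge F$. ∎

*Step 1: Constants.* Put $Q=\cos(\gamma-\delta)=\sin3\gamma$ if $\delta\le30^\circ$, and $Q=1$ otherwise. In both cases $\kappa_+=2+2Q/\sin\gamma$. With $\beta=\alpha/(1-\alpha)$,

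$$c_0:=\sin\gamma-\beta Q=\frac{(1-\alpha\kappa_+/2)\sin\gamma}{1-\alpha}>0.$$

Fix $S$ with $|S|\le b$, and let $\mathbf L'$ be the Laplacian of the edges outside $S$. The Laplacian of the single edge $e$ is at most $w_eR_e\mathbf L$, so $\mathbf L'\succeq(1-\alpha)\mathbf L$. The remaining graph is therefore connected, and its resistances satisfy $\sum_{e\in S}w_eR'_e\le\beta$. For $e\in S$, let $d_j^e$ be the potential drops of Lemma 2 in this graph for $(s,t)=(s_e,t_e)$.

*Step 2: A linear lower bound.* For feasible $\mathbf X$, put $\mathbf V=\operatorname{diag}(\mathbf v)$, $\mathbf Z=\mathbf V^*\mathbf X\mathbf V$ and $u_j=e^{\mathrm i\psi_j}(1-Z_j)$. The objective at $\mathbf X$ minus the objective at $\mathbf v\mathbf v^*$ is

$$\Delta=\sum_jw_j\big[\sin\gamma\operatorname{Re}u_j+\cos\gamma\,(|\eta_j+\operatorname{Im}u_j|-|\eta_j|)\big].$$

For $e\in S$, let $\sigma_e=\pm1$ be the sign of $\eta_e$, chosen arbitrarily if $\eta_e=0$, and put $g_e=\sigma_e\cos\gamma$. For any numbers $|g_j|\le\cos\gamma$, $j\notin S$, we obtain

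$$\Delta+2\cos\gamma\sum_{j\notin S}w_j|\eta_j|\ \ge\ \sum_jw_j\big[p_j(1-\operatorname{Re}Z_j)+q_j\operatorname{Im}Z_j\big],\tag{5}$$

where

$$p_j=\sin\gamma\cos\psi_j+g_j\sin\psi_j,\qquad q_j=\sin\gamma\sin\psi_j-g_j\cos\psi_j.$$

For $e\in S$, these are $p_e=\sin(\gamma+\sigma_e\psi_e)$ and $q_e=-\sigma_e\cos(\gamma+\sigma_e\psi_e)$. They satisfy the hypotheses of Lemma 2. For $Q=1$, this follows from $p_e^2+q_e^2=1$. For $\delta\le30^\circ$, the angle $\gamma+\sigma_e\psi_e$ lies in $[\gamma-\delta,\gamma+\delta]\subset[0,90^\circ]$, so $p_e\ge0$ and $|q_e|\le Q$.

*Step 3: The remaining multipliers.* For $j\notin S$, choose $g_j$ so that

$$q_j=-\sum_{e\in S}w_eR'_eq_ed_j^e.$$

Then $|q_j|\le\beta Q<\sin\gamma=\cos(\gamma+\delta)$. The choice is admissible because

$$|g_j|\le\frac{\sin\gamma\sin\delta+\cos(\gamma+\delta)}{\cos\delta}=\cos\gamma.$$

Moreover, $p_j\cos\psi_j=\sin\gamma-q_j\sin\psi_j>0$ and $p_j^2+q_j^2=\sin^2\gamma+g_j^2$. The function $\sqrt{x^2-y^2}$ is concave and homogeneous on the cone $x\ge|y|$, hence superadditive. Consequently,

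$$p_j\ge\sqrt{\sin^2\gamma-q_j^2}\ge c_0+\sum_{e\in S}w_eR'_e\sqrt{Q^2-q_e^2(d_j^e)^2}.$$

*Step 4: Conclusion.* Multiply (4) for each $e\in S$ by $w_e$ and sum. This shows that the right side of (5) is at least

$$c_0\sum_{j\notin S}w_j(1-\operatorname{Re}Z_j)=\frac{c_0}2\operatorname{Tr}(\mathbf L'\mathbf Z)\ge\frac{c_0(1-\alpha)\lambda}2\Big(n-\frac{\mathbf 1^\top\mathbf Z\mathbf 1}n\Big).$$

Since $\|\mathbf Z\|_F\le n$, we also have $\|\mathbf X-\mathbf v\mathbf v^*\|_F^2\le2n^2-2\,\mathbf 1^\top\mathbf Z\mathbf 1$. At an optimum $\Delta\le0$, and (3) follows. If $\boldsymbol\eta$ has at most $b$ nonzero entries, the right side of (3) is zero. ∎

### C. Proof of Theorem 3

Suppose that a design on $\mathcal G(h,N)$ corrects $b$ errors. In this appendix, $j$ indexes only tie lines, and $f$ is restricted to residuals supported on them.

*Step 1: Reduction of a dense regularizer.* Fix tie angles $\psi_j\in[-\delta,\delta]$. Draw the hub voltages and the tip voltages $v_{t_j}$ independently and uniformly from the unit circle, and set $v_{s_j}=e^{\mathrm i\psi_j}v_{t_j}$. Along each leg, interpolate in equal steps over the shorter arc. The resulting state lies in $\mathcal W_\delta$.

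A voltage on a leg is the tip voltage times a fixed function of the hub-to-tip ratio. Consider two buses $a,a'$ in different areas.

- Suppose they are non-hub buses on the legs ending at $s_j$ and $t_j$, respectively. The two ratios are independent and uniform, so $\mathbb E[v_a\bar v_{a'}]=C_{aa'}e^{\mathrm i\psi_j}$, with $C_{aa'}$ independent of $\boldsymbol\psi$. The reversed pair gives the conjugate.
- In all other cases, $v_a$ and $v_{a'}$ are independent and uniform on the circle, so $\mathbb E[v_a\bar v_{a'}]=0$.

Let $\mathbf Z$ be an $N\times N$ correlation matrix, and let $A(a)$ denote the area of bus $a$. The matrix $X_{aa'}=v_a\bar v_{a'}Z_{A(a)A(a')}$ is feasible and reproduces all leg flows. Compare its objective value with that of $\mathbf v\mathbf v^*$ and take expectations. There are constants $m_j\in\mathbb C$, independent of $\boldsymbol\psi$, $\boldsymbol\eta$ and $\mathbf Z$, such that

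$$\sum_j\operatorname{Re}(m_ju_j)+f(\boldsymbol\eta+\operatorname{Im}\mathbf u)-f(\boldsymbol\eta)\ge0.\tag{6}$$

Here $u_j=e^{\mathrm i\psi_j}(1-Z_{A,A+1})$ for $j$ in link $A$. Inequality (6) holds for every $b$-sparse $\boldsymbol\eta$, and it is strict unless $\mathbf Z=\mathbf 1\mathbf 1^\top$.

*Step 2: Symmetrization.* The admissible triples $(\boldsymbol\psi,\boldsymbol\eta,\mathbf Z)$ are preserved by rotations of the ring, by permutations within a link, and by the map to $(-\boldsymbol\psi,-\boldsymbol\eta,\bar{\mathbf Z})$. Average (6) over the finite group that these operations generate. We may then assume that all $m_j$ equal a real number $\tau$, and that $f$ is convex, even and invariant under permutations within links. The choice $\mathbf Z=\mathbf I$, $\boldsymbol\psi=\boldsymbol\eta=0$ gives $\tau>0$.

Split link 1 into a set $S$ of $b$ ties and a set $T$ of $h-b\ge b$ ties. The function $x\mapsto f(x\mathbf 1_S)$ is even and convex. Choose $x>0$ at which it is differentiable, and write its derivative as $b\rho$, with $\rho\ge0$. Set $\boldsymbol\eta=x\mathbf 1_S$.

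Every subgradient $\mathbf g\in\partial f(\boldsymbol\eta)$ has $g(S)=b\rho$. For each $b$-subset $S'\subseteq T$ we have $f(-x\mathbf 1_{S'})=f(\boldsymbol\eta)$, and the subgradient inequality gives $g(S')\ge-b\rho$. Averaging over $S'$ yields

$$g(S)=b\rho,\qquad g(T)\ge-(h-b)\rho.\tag{7}$$

*Step 3: Perturbing one link.* Put $P=N-1$. Let $\mathbf Z^\Theta$ be the rank-one correlation matrix with entry $e^{-\mathrm i\Theta}$ on link 1 and $e^{\mathrm i\Theta/P}$ on every other link. Fix $\xi=\xi_1+\mathrm i\xi_2$ with $|\xi|=1$ and $\xi_1\ge0$. For small $\varepsilon>0$, form the convex combination $\mathbf Z$ of these matrices with

- weight $\varepsilon\xi_1/4$ at each of $\Theta=\pm\pi$;
- weight $\varepsilon|\xi_2|/(P\sin(2\pi/P))$ at $\Theta=-2\pi\operatorname{sign}\xi_2$;
- the remaining weight at $\Theta=\varepsilon\xi_2$.

The first-order imaginary parts cancel outside link 1, and

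$$1-Z_{12}=\varepsilon\xi+o(\varepsilon),\qquad1-Z_{A,A+1}=\varepsilon D/P+o(\varepsilon)\quad(A\ne1),\tag{8}$$

where

$$D=|\xi_2|\tan\frac\pi P+\frac{\xi_1P}2\Big(1-\cos\frac\pi P\Big)=O(1/N).$$

Set $\psi_j=\psi_S$ on $S$, $\psi_j=\psi_T$ on $T$, and $\psi_j=0$ elsewhere. Divide (6) by $\varepsilon$ and let $\varepsilon\to0$. A finite convex function is locally Lipschitz, and each of its directional derivatives is attained by a subgradient. Hence, for some $\mathbf g$ satisfying (7),

$$\tau\big[b\operatorname{Re}(\xi e^{\mathrm i\psi_S})+(h-b)\operatorname{Re}(\xi e^{\mathrm i\psi_T})+hD\big]+b\rho\operatorname{Im}(\xi e^{\mathrm i\psi_S})+g(T)\operatorname{Im}(\xi e^{\mathrm i\psi_T})\ge0.\tag{9}$$

*Step 4: Two incompatible requirements.* Suppose that designs exist for arbitrarily large $N$. Scale them so that $\rho^2+\tau^2=1$, and pass to a subsequence along which $(\rho,\tau)$ converges. The limit is a nonnegative unit vector, and the term $\tau hD$ vanishes. Put $B=(h-b)/b$.

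In (9), take $\xi=-\mathrm i$, $\psi_T=-\delta$ and $\psi_S=-U_1$. Together with (7), this gives

$$B(\rho\cos\delta-\tau\sin\delta)\ge\rho\cos U_1+\tau\sin U_1,\qquad0\le U_1\le\delta.\tag{10}$$

Next take $\xi=e^{-\mathrm i\delta}$, $\psi_T=\delta$ and $\psi_S=\delta-U_2$. This gives

$$B\tau\ge\rho\sin U_2-\tau\cos U_2,\qquad0\le U_2\le2\delta.\tag{11}$$

With $U_1=\delta$ and $U_2=2\delta$, these imply

$$(B-1)\rho\cos\delta\ge(B+1)\tau\sin\delta\ge2\rho\sin^2\delta\cos\delta.$$

The first inequality excludes $\rho=0$. Therefore $2h/b=2+2B\ge4(1+\sin^2\delta)$.

If $\delta\ge54^\circ$, the values $U_1=\gamma$ and $U_2=90^\circ+\gamma$ are admissible. Both right sides then equal $K=\rho\cos\gamma+\tau\sin\gamma>0$. Since $\cos\delta=2\sin\gamma\cos\gamma$ and $1-\sin\delta=2\sin^2\gamma$, the sum of (10) and (11) reads $2BK\sin\gamma\ge2K$. Therefore $2h/b\ge2+2/\sin\gamma$.

In all cases $2h\ge\kappa_-b$, contrary to the hypothesis. ∎

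### D. Proof of Proposition 1

Take $\mathcal G(k,N)$ with $N$ odd, and delete all but one tie of link 1. The measurement graph is still $k$-edge-connected. Suppose that a design with $f=\rho\|\cdot\|_1$ corrects one error. Then (6) holds, and averaging over conjugation makes the $m_j$ real. Let $m$ be their sum over the other $P=N-1$ links.

First take $\boldsymbol\eta=0$. Let $\mathbf Z$ have rank one, with entry 1 on link 1 and alternating entries $e^{\pm\mathrm i\varepsilon}$ on the other links. Set $\psi_j=\mp\delta$ on those links, respectively. To first order, (6) gives $m\sin\delta\le\rho kP\cos\delta$.

Next take $\boldsymbol\psi=0$, a positive error on the lone tie, and the matrices (8) with $\xi=-\mathrm i$. Now (6) gives $\rho\le(m/P)\tan(\pi/P)$.

Together these imply $\tan\delta\le k\tan(\pi/P)$, which is false for large $N$. ∎

### E. Proof of Theorem 4

Suppose that such a pair $(\mathbf M_0,f)$ exists, and orient all meters along the ring. Up to a global phase, the family of states is closed under rotation and conjugation. Average the objective over these operations and over permutations of the meters on each line. The regularizer becomes a real symmetric matrix $\mathbf M$ with constant row sums. The penalty becomes even and symmetric on each line. After adding a multiple of $\mathbf I$, we have $\mathbf M\mathbf 1=0$.

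*Step 1: Any line can be erased.* Let $\mathbf v$ be in the family. Suppose that a correlation matrix $\mathbf X\ne\mathbf v\mathbf v^*$ reproduces its flows, except for a discrepancy $d$ on one line $e$. Add the error $d$ to $b$ of the meters on $e$. The residuals of $\mathbf X$ and $\mathbf v\mathbf v^*$ then have equal penalties, so $\operatorname{Tr}(\mathbf M\mathbf X)>\mathbf v^*\mathbf M\mathbf v$.

Thus $\mathbf v\mathbf v^*$ solves the SDP that fixes the diagonal and the flows outside $e$. This SDP is strictly feasible: use the Markov covariance matrix along the remaining path, with consecutive correlations $\mathrm i\sin\psi_j$. By strong duality, there is $\mathbf H_e\succeq0$ with $\mathbf H_e\mathbf v=0$. The off-diagonal entries of $\mathbf H_e-\mathbf M$ are purely imaginary and are supported on lines other than $e$.

At the flat state, every real correlation matrix reproduces the flows. The matrices $X_{aa'}=\cos(\varepsilon(x_a-x_{a'}))$, with $\mathbf x$ real and $\varepsilon\to0$, show that $\mathbf M\succeq0$. The matrix $\mathbf X=\mathbf I$ shows that $\operatorname{Tr}\mathbf M>0$.

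*Step 2: Two certificates.* Choose an arc $A$ maximizing $\Omega=\mathbf 1_A^\top\mathbf M\mathbf 1_A>0$, and let $e,e'$ be its boundary lines. Let $\mathbf v$ have angle $\delta$ on $A$ and zero elsewhere. With $\mathbf V=\operatorname{diag}(\mathbf v)$, put $\mathbf G=\mathbf V^*\mathbf H_e\mathbf V$ and $\mathbf G'=\mathbf V^*\mathbf H_{e'}\mathbf V$. Both are positive semidefinite and have zero row sums.

Let $\mathrm i\mu$ be the entry of $\mathbf H_e-\mathbf M$ on $e'$, directed out of $A$. The number $\mathbf 1_A^\top\mathbf G\mathbf 1_{A^c}=e^{-\mathrm i\delta}(-\Omega+\mathrm i\mu)$ equals $-\mathbf 1_A^\top\mathbf G\mathbf 1_A$ and is therefore real. Hence $|\mu|=\Omega\tan\delta$. The same argument applies to $\mathbf G'$.

The matrix $\mathbf G-\mathbf G'$ has zero row sums and is supported on the diagonal and the lines. Thus $\operatorname{Im}(\mathbf G-\mathbf G')_{a,a+1}$ is a constant $c$. Evaluating it on $e'$ gives $|c|=\Omega\sin\delta$.

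*Step 3: A lower bound.* Put $\boldsymbol\phi_l=(e^{2\pi\mathrm ila/n})_a$ and $K_l=\boldsymbol\phi_l^*(\mathbf G+\mathbf G')\boldsymbol\phi_l\ge0$. The values of the quadratic form of $\mathbf G-\mathbf G'$ at $\boldsymbol\phi_l$ and $\boldsymbol\phi_{-l}$ differ by $4n|c\sin(2\pi l/n)|$. Since $\mathbf G,\mathbf G'\succeq0$, this quantity is at most $K_l+K_{-l}$.

For an arc $I$ of $n/2$ buses and odd $l$, we have $|\boldsymbol\phi_l^*\mathbf 1_I|^2=1/\sin^2(\pi l/n)$. Averaging over the $n$ positions of $I$ gives

$$\mathbb E\,\mathbf 1_I^\top(\mathbf G+\mathbf G')\mathbf 1_I=\frac1{n^2}\sum_{l=0}^{n-1}|\boldsymbol\phi_l^*\mathbf 1_I|^2K_l\ge\frac{8|c|}n\sum_{\substack{0<l<n/2\\l\text{ odd}}}\cot\frac{\pi l}n\ge\frac{4\Omega\sin\delta}\pi\ln\frac n\pi.\tag{12}$$

The last step compares the sum with $\frac n{2\pi}\int_{\pi/n}^{\pi/2}\cot x\,dx$.

*Step 4: An upper bound.* We have $\mathbf 1_I^\top\mathbf G\mathbf 1_I=-\operatorname{Re}\mathbf 1_I^\top\mathbf G\mathbf 1_{I^c}$. The boundaries of $A$ and $I$ cut the ring into at most four arcs, on each of which $\mathbf v$ is constant. At most four pairs of these arcs have one member in $I$ and the other in $I^c$. By Cauchy–Schwarz and the maximality of $\Omega$, the matrix $\mathbf M$ contributes at most $\Omega$ per pair.

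Among the off-diagonal entries of $\mathbf H_e-\mathbf M$, only the one on $e'$ can contribute to the real part. Its contribution is at most $|\mu|\sin\delta\le\Omega$. Hence $\mathbf 1_I^\top\mathbf G\mathbf 1_I\le5\Omega$, and likewise for $\mathbf G'$.

With (12), this gives $\ln(n/\pi)\le5\pi/(2\sin\delta)<8/\sin\delta$, a contradiction. ∎
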